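# Can block shrinkage be spatially adaptive without a threshold?

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Fourier series the threshold in the Efromovich–Pinsker estimator may be set to zero, because unbiased risk estimation alone yields adaptation. I determine how much spatial adaptation it yields for wavelet series in Gaussian white noise. The estimators considered have weights in $[0,1]$ that minimize the unbiased risk estimate over an arbitrary cone; this covers fixed blocks, data-driven blocks and monotone weights. Each of them has the risk of its oracle, up to a factor $1\pm\varepsilon$ and a multiple of its own risk at the zero signal. Among those that are rate-optimal over all Sobolev bodies, the best exponent over a Besov body with $p<2$ and $s\ge1/p$ corresponds to a smoothness exactly half-way between those of linear and minimax estimation. One data-driven block attains it, whereas fixed blocks and order restrictions cannot improve on the linear exponent. For $s=p=1$ the linear, half-way and minimax rates are $n^{-1/2}$, $n^{-3/5}$ and $n^{-2/3}$.

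*Keywords:* Besov body; Efromovich–Pinsker estimator; oracle inequality; spatial adaptation; unbiased risk estimation

## 1. Thresholds for Fourier and wavelet series

Donoho and Johnstone (1995) argued that procedures which adapt among linear estimates cannot be rate-optimal for spatially inhomogeneous curves. Efromovich (2000) gave a counterexample. He showed that the block estimator of Efromovich and Pinsker (1984), hereafter EP, mimics in a wavelet basis the block-threshold oracle of Hall *et al.* (1998).

The EP weight of a block is the product of two factors. The first minimizes an unbiased estimate of the risk. The second discards the block unless its estimated signal-to-noise ratio exceeds a threshold $d$. For Sobolev classes the second factor is dispensable; see Tsybakov (2009, Chapter 3). The theory in Efromovich (2000) requires $d>0$, and yet the better of his two EP estimators in the simulations, in terms of integrated squared error, has $d=0$. Is the spatial adaptation due to the threshold? How much of it can be had with $d=0$, if the blocks may be designed at will or even chosen by the data?

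Consider a Besov body with smoothness $s\ge1/p$ and $p<2$, and put $\gamma=1/p-1/2$. Say that a method has effective smoothness $\alpha$ if its maximal mean integrated squared error (MISE) is $n^{-2\alpha/(2\alpha+1)+o(1)}$. The first and last rows of the following table are classical (Donoho and Johnstone 1998). The middle rows are proved here. They concern the cone estimators of Section 2 that remain rate-optimal over all Sobolev bodies.

| Estimators | Best effective smoothness | Rate for $s=p=1$ |
|---|---|---|
| Linear | $s-\gamma$ | $n^{-1/2}$ |
| $d=0$, fixed blocks or any order restriction | $s-\gamma$ | $n^{-1/2}$ |
| $d=0$, arbitrary cone of weights | $s-\gamma/2$ | $n^{-3/5}$ |
| All | $s$ | $n^{-2/3}$ |

More precisely, I find the exact order of the trade-off between the Besov risk, the risk at the zero signal and the size of the threshold.

The main tool is a two-sided oracle inequality. Earlier inequalities for unbiased risk minimization assume that the candidates are totally ordered (Kneip 1994), or measure them by entropy (Beran and Dümbgen 1998), or count them (Cavalier *et al.* 2002; Tibshirani and Rosset 2019; Cauchois *et al.* 2021). Some of these allow non-diagonal smoothers, which I do not. On the other hand, Theorem 1 has no condition on the size of the cone, and for $d=0$ its remainder has the smallest possible order for each individual cone.

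The zero signal was used as a test case for block estimators by Efromovich (2004). Trade-offs between the risk at one point and the risk elsewhere go back to Brown and Low (1996), and Cai (2008) gives one for term-by-term rules. Cai and Zhou (2009) use unbiased risk estimation to choose both a block length and a threshold, so their estimator lies outside the class studied here. To my knowledge the half-way rate has not appeared in this literature.

## 2. Cone estimators

A signal $f\in L_2[0,1]$ is observed in Gaussian white noise of intensity $n^{-1/2}$, where $n\ge16$ is a power of 2. Expanding in an orthonormal basis and multiplying by $n^{1/2}$ gives

$$Y_i=\theta_i+\xi_i,\qquad i\ge1,$$

with independent standard normal $\xi_i$. The risk $R(\theta)=\mathrm E\|\hat\theta-\theta\|^2$ is $n$ times the MISE. Products of sequences are coordinatewise, $1_A$ is the indicator of $A$, and $\varphi$ is the standard normal density.

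A weight sequence $w$ is non-negative and vanishes for $i>n$. The linear estimate $wY$ has risk

$$r(w,\theta)=\|w\|^2+\|(1-w)\theta\|^2 .$$

For $d\ge0$ put

$$U_d(w)=\sum_{i\le n}\{(w_i^2-2w_i)Y_i^2+2(1+d)w_i\}.$$

Then $U_0(w)$ is unbiased for $r(w,\theta)-\|\theta\|^2$. By a cone I mean a non-empty set $K$ of weight sequences that is closed under multiplication by non-negative numbers. It need not be convex.

**Definition.** A *cone estimator with threshold $d$* is $\hat\theta=\hat wY$, where $\hat w=\hat w(Y)$ is a measurable minimizer of $U_d$ over a cone $K$, and $\hat w_i\le1$ for all $i$ and $Y$. Its oracle risk is $R^*(\theta)=\inf_{w\in K}r(w,\theta)$. Its *no-signal risk* is $R(0)$, and

$$\mu=R(0)+nd^2 .$$

If $K$ is closed and contains $w\wedge1$ whenever it contains $w$, then minimizers exist and are automatically at most 1, because truncation decreases $U_d$. This is so in the following examples.

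1. *Fixed blocks.* If $K$ consists of the weights that are constant on given blocks, then a block $T$ of length $L$ receives the weight $(1-(1+d)L/\|Y1_T\|^2)_+$. For $d=0$ this is exactly the EP estimator. For $d>0$ it is the continuous version used by Cai (1999) and Cavalier and Tsybakov (2001), which discards the same blocks. All statements about $d>0$ refer to this version.
2. *Data-driven blocks.* A union of such cones gives the same estimator, with the blocks selected from an arbitrary list.
3. *Order restrictions.* Let $\preceq$ be a reflexive and transitive relation on a set $I\subset\{1,\dots,n\}$. Its *order cone* consists of the weights that vanish outside $I$ and satisfy $w_i\ge w_j$ whenever $i\preceq j$. Special cases are fixed blocks, the monotone weights of Beran and Dümbgen (1998), and weights that decrease along the wavelet tree.

The cone property is what expresses the absence of a built-in threshold. If a block weight could only be 0 or 1, then $U_0$ would retain the block when $\|Y1_T\|^2>2L$, which amounts to the threshold $d=1$.

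**Lemma 1.** *Every cone estimator has the following properties.*

(a) *For all $Y$ and all $w\in K$, $\ \langle w,Y^2-1-d\rangle\le\|\hat\theta(Y)\|\,\|wY\|$, with equality for $w=\hat w$.*

(b) *If $Z$ is a standard normal sequence and $W$ is a bounded random element of $K$, with any joint distribution, then*

$$\mathrm E\langle W,Z^2-1\rangle\le\{\mu(\mathrm E\|WZ\|^2+\mathrm E\|W\|^2)\}^{1/2}.$$

(c) *For all $\theta$ and $i$, both $\hat w_i$ and $\hat w_i^2$ have non-negative covariance with $Y_i^2$.*

**Proof.** We have $U_d(tw)=t^2\|wY\|^2-2t\langle w,Y^2-1-d\rangle$. For $w=\hat w$ this is minimal at $t=1$, which gives the equality in (a) and $U_d(\hat w)=-\|\hat\theta\|^2$. The inequality follows from $U_d(tw)\ge-\|\hat\theta\|^2$ for all $t>0$.

Applied to the data $Z$, part (a) gives

$$\langle W,Z^2-1\rangle\le\|\hat\theta(Z)\|\,\|WZ\|+dn^{1/2}\|W\|.$$

Since $\mathrm E\|\hat\theta(Z)\|^2=R(0)$, the Cauchy–Schwarz inequality yields (b).

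Finally, let $Y$ and $Y'$ differ only in coordinate $i$, with $Y_i^2<Y_i'^2$, and let $w,w'$ be the corresponding minimizers. Adding the two inequalities that express their optimality gives $(1-w_i')^2\le(1-w_i)^2$, so $w_i'\ge w_i$. Now (c) follows from Chebyshev's association inequality, applied conditionally on the other coordinates. ∎

## 3. The no-signal risk governs mimicking of the oracle

**Theorem 1.** *There is an absolute constant $C$ such that, for every cone estimator, every $\theta\in\ell_2$ and every $0<\varepsilon\le1/2$,*

$$|R(\theta)-R^*(\theta)|\le\varepsilon R^*(\theta)+C\varepsilon^{-3}\ln^2(1/\varepsilon)\,\mu. \tag{1}$$

For $d=0$ the remainder is a multiple of $R(0)$. No remainder smaller than $R(0)$ is possible, since $R^*(0)=0$. Thus a zero-threshold estimator sharply mimics its oracle whenever $R(0)=o(R^*(\theta))$, and it then cannot beat the oracle to first order either. The theorem holds in any basis.

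**Proof.** Coordinates $i>n$ contribute equally to $R=R(\theta)$ and $R^*=R^*(\theta)$, so assume that $\theta$ vanishes there. Put $G=R+R^*+\mu$ and $H=\{i:|\theta_i|>1\}$. Minimizing $r$ coordinatewise gives

$$\sum_i\theta_i^2/(1+\theta_i^2)\le R^*. \tag{2}$$

Hence $|H|+\sum_{i\notin H}\theta_i^2\le2R^*$ and $\mathrm E\sum_{i\notin H}\hat\theta_i^2\le4G$.

*Step 1.* I claim that

$$\mathrm E\|\hat w\|^2+\mathrm E\|\hat w\xi\|^2+\mathrm E\sum_{i\in H}(1-\hat w_i)Y_i^2\le CG. \tag{3}$$

For the first two terms, use $\hat w_i\le1$ on $H$. Outside $H$, use $\mathrm E\hat w_i^2\le\mathrm E\hat\theta_i^2$, which follows from Lemma 1(c), and $\hat w_i^2\xi_i^2\le2\hat\theta_i^2+2\theta_i^2$.

For the third term, write

$$(1-\hat w_i)Y_i^2=(Y_i-\hat\theta_i)^2+\hat w_i(1-\hat w_i)Y_i^2.$$

The first part contributes at most $2|H|+2R$. For the second, the equality in Lemma 1(a) can be rearranged as

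$$\sum_{i\in H}\hat w_i(1-\hat w_i)Y_i^2=\sum_{i\in H}\hat w_i+d\sum_i\hat w_i+\sum_{i\notin H}\{\hat\theta_i^2-\hat w_i(Y_i^2-1)\}.$$

Here $\mathrm E\hat w_i(Y_i^2-1)\ge0$ by Lemma 1(c), and $d\,\mathrm E\sum_i\hat w_i\le(\mu\mathrm E\|\hat w\|^2)^{1/2}\le CG$. This proves (3).

*Step 2.* Next I show that

$$\Delta:=\mathrm E\langle\hat w,\theta\xi\rangle\le C\varepsilon G+C\varepsilon^{-1}\ln(1/\varepsilon)(\mu G)^{1/2}. \tag{4}$$

Put $u=4\{\ln(1/\varepsilon)\}^{1/2}$ and $v=u/\varepsilon$, so that $u>1$ and $\varphi(u)\le\varepsilon^8$. Split the sum into three parts.

First consider $|\theta_i|>v$. If $|\xi_i|\le\varepsilon|\theta_i|$, then $|\theta_i\xi_i|\le4\varepsilon Y_i^2$. Therefore

$$\mathrm E\hat w_i\theta_i\xi_i=-\mathrm E(1-\hat w_i)\theta_i\xi_i\le4\varepsilon\mathrm E(1-\hat w_i)Y_i^2+2|\theta_i|\varphi(\varepsilon\theta_i).$$

The last term is at most $2v\varphi(u)\le C\varepsilon$. These indices belong to $H$, so by (3) they contribute at most $C\varepsilon G$.

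Second, consider the terms with $|\theta_i|\le v$ and $|\xi_i|>u$. We have $\mathrm E\xi_i^2I(|\xi_i|>u)\le4u\varphi(u)$. By (2), (3) and the Cauchy–Schwarz inequality, these terms contribute at most

$$\{4u\varphi(u)(1+v^2)R^*\,\mathrm E\|\hat w\|^2\}^{1/2}\le C\varepsilon G.$$

What remains is $uv\,\mathrm E\langle\hat w,h\rangle$, where

$$h_i=(uv)^{-1}\theta_i\xi_iI(|\theta_i|\le v,\ |\xi_i|\le u).$$

The $h_i$ are independent, centred and bounded by 1. Let $\chi(z)$ be $1$ or $-1$ according as $|z|$ is above or below the median of $|\xi_1|$. Given $\xi$, draw the $Z_i$ independently with densities $\varphi(z)\{1+h_i\chi(z)\}$. Then $Z$ is a standard normal sequence, and

$$\mathrm E(Z_i^2\mid\xi)=1+c_0h_i,\qquad c_0=\mathrm E\xi_1^2\chi(\xi_1)\in(0,1).$$

Lemma 1(b) with $W=\hat w(\theta+\xi)$ gives $c_0\mathrm E\langle\hat w,h\rangle\le(3\mu\mathrm E\|\hat w\|^2)^{1/2}$. Since $uv=16\varepsilon^{-1}\ln(1/\varepsilon)$, (4) follows.

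*Step 3.* The loss of any $w$ can be written in two ways:

$$\|wY-\theta\|^2=U_0(w)+\|\theta\|^2+2\langle w,\xi^2-1\rangle+2\langle w,\theta\xi\rangle, \tag{5}$$

$$\|wY-\theta\|^2=r(w,\theta)+\langle w^2,Y^2-\mathrm EY^2\rangle-2\langle w,\theta\xi\rangle. \tag{6}$$

For fixed $w\in K$ we have $U_0(\hat w)\le U_d(\hat w)\le U_d(w)$, and

$$\mathrm EU_d(w)+\|\theta\|^2\le r(w,\theta)+2\{\mu r(w,\theta)\}^{1/2}.$$

Thus (5), (3) and Lemma 1(b) with $Z=\xi$ give $R\le R^*+C(\mu G)^{1/2}+2\Delta$. On the other hand, (6) and Lemma 1(c) give $R\ge R^*-2\Delta$. By (4),

$$|R-R^*|\le C\varepsilon G+C\varepsilon^{-3}\ln^2(1/\varepsilon)\mu.$$

Since $G\le2R^*+|R-R^*|+\mu$, replacing $\varepsilon$ by a small constant multiple of itself proves (1). ∎

## 4. Half-way to spatial adaptation

Now take a wavelet basis. Let index 1 correspond to the father wavelet, and let $B_j=\{2^j<i\le2^{j+1}\}$, $j\ge0$, be the $j$th resolution scale. For $0<p\le2$ and $s>0$ write

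$$\gamma=1/p-1/2,\qquad s'=s-\gamma,\qquad\bar s=s-\gamma/2,\qquad D_n=n^{1/(2s+1)}.$$

For $0<q\le\infty$ and $Q>0$, the Besov body is, in our normalization,

$$\Theta=\Big\{\theta:\ |\theta_1|+\big\|\big(2^{js'}\|\theta1_{B_j}\|_p\big)_{j\ge0}\big\|_{q}\le Qn^{1/2}\Big\}.$$

Sobolev bodies are the case $p=q=2$. From now on I assume that

$$s'\ge s/(2s+1). \tag{7}$$

This holds if $s\ge1/p$ or $p=2$, and it ensures that $\sum_{i>n}\theta_i^2\le Cn^{1-2s'}\le CD_n$ on $\Theta$. The minimax risk over $\Theta$ is of order $D_n$, and the linear minimax risk is of order $n^{1/(2s'+1)}$ (Donoho and Johnstone 1998). Constants may now depend on $(s,p,q,Q)$ unless they are called absolute.

For $1\le x\le D_n$ define

$$\rho_n(x)=\Big\{n\Big(\frac{\ln^2(eD_n/x)}{x}\Big)^{\gamma}\Big\}^{1/(2\bar s+1)}.$$

**Theorem 2.** *Assume (7) and let $n$ be sufficiently large.*

(i) *If $1\le x\le D_n$, then every cone estimator with $R(0)+nd^2\le x$ satisfies*

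$$\sup_{\theta\in\Theta}R(\theta)\ge c\rho_n(x).$$

(ii) *If $\ln\ln n\le x\le D_n$, then there are two cone estimators, depending only on $n$ and $x$, which satisfy*

$$\sup_{\theta\in\Theta}R(\theta)\le C\rho_n(x).$$

*The first has $d=0$ and $R(0)\le C_1x$. The second has $nd^2\le C_1x$ and $R(0)\le1$. The constant $C_1$ is absolute.*

Here is the idea. Suppose that a cone can put full weight on any $k$ coefficients of a scale while keeping $\|w\|^2\le D$. On pure noise it will select the $k$ largest, and rescaling these weights produces a no-signal risk of at least about $k^2/D$. So only about $D^{1/2}$ coefficients can be placed freely, whereas thresholding places about $D$ and a linear estimate places none.

In the proof write $\rho=\rho_n(x)$ and $y=D_n/x$. Then

$$\rho=D_n\{y\ln^2(ey)\}^{\gamma/(2\bar s+1)}, \tag{8}$$

so $\rho/x\ge y$ and $\ln(e\rho/x)\asymp\ln(ey)$. Consequently, for $N\ge x$,

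$$N\asymp\rho,\quad k\asymp\frac{(xN)^{1/2}}{\ln(eN/x)}\quad\Longrightarrow\quad N^{1+2s'}k^{2\gamma}\asymp n. \tag{9}$$

**Proof of (i).** If $y$ is bounded, the assertion follows from the minimax lower bound $cD_n$. So assume that $y\ge y_0$, a large constant. It suffices to show that $r^*:=\sup_\Theta R^*\ge c\rho$ with $c$ independent of $y_0$. Indeed, Theorem 1 then gives $\sup_\Theta R\ge c\rho/2-Cx$, and $x\le\rho/y_0$.

Take the scale $B$ whose cardinality $N$ lies in $(\rho/2,\rho]$. The number $\eta=(x/N)^{1/2}$ is small when $y_0$ is large. Choose $z\ge2$ such that

$$\pi z^2=\eta,\qquad\text{where }\pi=P(|\xi_1|>z).$$

As $\eta\to0$ we have $z^2\sim2\ln(1/\eta)$. Hence

$$k:=\pi N=(xN)^{1/2}/z^2=x/(\eta z^2)$$

satisfies the condition in (9), and $k\ge8$ when $y_0$ is large.

Let $Z$ be a standard normal sequence, and put

$$b_i=I(i\in B,\ |Z_i|>z),\qquad\theta=(\delta N/k)^{1/2}b.$$

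By Chebyshev's inequality, the event $A=\{k/2\le\sum_ib_i\le2k\}$ has probability at least $1/2$. On $A$, by (9),

$$N^{2s'}\|\theta\|_p^2\le2^{2/p}\delta N^{1+2s'}k^{2\gamma}\le C\delta n.$$

Fix $\delta\le1/100$, independently of $y_0$, so small that $\theta\in\Theta$ on $A$.

Suppose that $r^*\le\delta N/64$. Choose $W\in K$ as a function of $b$, with $r(W,\theta)\le\delta N/32$ on $A$ and $W=0$ elsewhere. On $A$ we have $\|(1-W)b\|^2\le k/32$. It follows that $\|Wb\|^2\le5k$ and $\langle1-W,b\rangle\le k/4$ there, and so

$$\mathrm E\langle W,b\rangle\ge k/8. \tag{10}$$

On the other hand, $\mathrm E(Z^2-1\mid b)=\lambda(b-\pi1_B)$ for a number $\lambda$. Mills' inequality gives

$$\lambda(1-\pi)=\mathrm E(\xi_1^2-1\mid|\xi_1|>z)=2z\varphi(z)/\pi\ge z^2.$$

Also $\mathrm E\|W\|^2\le\delta N/32$ and $\mathrm E\|WZ\|^2\le\delta N/32+5\lambda k$. By Lemma 1(b),

$$\mathrm E\langle W,b-\pi1_B\rangle\le\lambda^{-1}\{x(\delta N/16+5\lambda k)\}^{1/2}\le k\{\delta^{1/2}/4+(5\eta)^{1/2}\}.$$

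Finally, $\pi\langle W,1_B\rangle\le\pi N^{1/2}\|W\|\le k\delta^{1/2}/4$. Thus

$$\mathrm E\langle W,b\rangle\le k\{1/20+(5\eta)^{1/2}\},$$

which contradicts (10) when $y_0$ is large. Therefore $r^*>\delta N/64$. ∎

**Proof of (ii).** I use a thinned version of the lists of Birgé and Massart (2000). For each power of two $D\in[x,n]$ put

$$k_D=(xD)^{1/2}/\ln(eD/x)\le D.$$

Let $\mathscr M_D$ be the collection of sets formed by $\{1,\dots,D\}$ together with $\lfloor k_D/(l+1)^3\rfloor$ indices from the scale $\{2^lD<i\le2^{l+1}D\}$, for each $l\ge0$ with $2^{l+1}D\le n$. Every $M\in\mathscr M_D$ has $D\le|M|\le D+2k_D$. The usual bound on binomial coefficients gives

$$\ln|\mathscr M_D|\le\sum_{l\ge0}\frac{k_D}{(l+1)^3}\ln\frac{e2^l(l+1)^3D}{k_D}\le C(xD)^{1/2}, \tag{11}$$

with an absolute constant. With $D$ and $M\in\mathscr M_D$ ranging over all possibilities, define

$$K_0=\{t1_M:\ t\ge0\},\qquad K_1=\{t1_M+\tau1_{\{1,\dots,n\}}:\ t\ge0,\ \tau\ge t(D/n)^{1/2}\}.$$

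Both cones are closed and stable under truncation at 1. The first estimator uses $K_0$ and $d=0$. Explicitly, it is the EP estimator with one data-driven block:

$$\hat\theta=\Big(1-\frac{|\hat M|}{\|Y1_{\hat M}\|^2}\Big)_+Y1_{\hat M},\qquad\hat M\in\arg\max_M\frac{(\|Y1_M\|^2-|M|)_+^2}{\|Y1_M\|^2}. \tag{12}$$

For each $D$ the best $M$ is found by sorting within scales. The second estimator uses $K_1$ and $d=2C_3(x/n)^{1/2}$, with $C_3$ chosen below.

*No-signal risks.* Write $\zeta(A)=\sum_{i\in A}(\xi_i^2-1)$ and

$$X=\max_D\max_{M\in\mathscr M_D}\zeta(M)_+/D^{1/2}.$$

By Lemma 1 of Laurent and Massart (2000), $P\{\zeta(A)>2(|A|u)^{1/2}+2u\}\le e^{-u}$ for $u>0$. Apply this to $\{1,\dots,D\}$. Apply it separately to each $M\setminus\{1,\dots,D\}$, with $u+\ln|\mathscr M_D|$ in place of $u$. By (11), outside an event of probability $2e^{-u}$, all $M\in\mathscr M_D$ satisfy

$$\zeta(M)/D^{1/2}\le Cx^{1/2}+2u^{1/2}+5uD^{-1/2}\le(C+1)x^{1/2}+6ux^{-1/2}.$$

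There are at most $2\ln n\le2e^x$ values of $D$, and $x\ge1$. Hence, for an absolute constant $C_2$,

$$P(X>C_2x^{1/2}+6u)\le e^{-u},\qquad u>0. \tag{13}$$

At $\theta=0$ the estimator (12) satisfies $\|\hat\theta\|\le X$, so its no-signal risk is at most $C_1x$.

For the second estimator, let $\hat w\neq0$ have parameters $t,\tau,D,M$. Since $\{1,\dots,n\}\in\mathscr M_n$, the equality in Lemma 1(a) gives, at $\theta=0$,

$$\|\hat\theta\|^2\le tD^{1/2}X+\tau n^{1/2}X-\tau dn\le2\tau n^{1/2}(X-C_3x^{1/2}).$$

Moreover $\|\hat\theta\|^2\ge\tau^2\Xi$, where $\Xi=\sum_{i\le n}\xi_i^2$. Therefore

$$\|\hat\theta\|^2\le4(n/\Xi)(X-C_3x^{1/2})_+^2.$$

Now $\mathrm E(n/\Xi)^2=n^2/\{(n-2)(n-4)\}\le2$. By (13) and the Cauchy–Schwarz inequality, $R(0)\le1$ if $C_3$ is a sufficiently large absolute constant.

*Oracle risks.* Take the power of two $D\in[\rho,2\rho)$, which lies in $[x,n]$ for large $n$. Given $\theta\in\Theta$, let $M\in\mathscr M_D$ contain the largest $|\theta_i|$ of each scale. If the $\lfloor k\rfloor$ entries of largest modulus are removed from a vector $a$, each remaining entry has modulus at most $k^{-1/p}\|a\|_p$. Their sum of squares is therefore at most $k^{-2\gamma}\|a\|_p^2$. By (7) and (9),

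$$\sum_{i\notin M}\theta_i^2\le Q^2n\sum_{l\ge0}(2^lD)^{-2s'}(l+1)^{6\gamma}k_D^{-2\gamma}+CD_n\le C\rho.$$

In $K_0$ take $w=1_M$. In $K_1$ take $w$ equal to 1 on $M$ and to $(D/n)^{1/2}$ on the other indices $i\le n$. In both cases $\|w\|^2\le4D$, so $R^*(\theta)\le C\rho$. Since $\mu\le Cx\le C\rho$, Theorem 1 completes the proof. ∎

**Corollary 1.** *Let $\Theta$ satisfy (7) with $p<2$, and consider sequences of cone estimators as $n\to\infty$.*

(a) *Suppose that $d=0$ and $R(0)\le n^{o(1)}$; the latter holds whenever the estimator is rate-optimal over every Sobolev body. Then the maximal MISE over $\Theta$ is at least $n^{-2\bar s/(2\bar s+1)-o(1)}$. The estimator (12) with $x=\ln^2n$ has MISE $O(n^{-2\bar s/(2\bar s+1)})$ over every such $\Theta$, and it is rate-optimal over every Sobolev body.*

(b) *If $d=0$ and the estimator is rate-optimal over even one body of smoothness $s_1>s$, then it misses the minimax rate over $\Theta$ by a power of $n$.*

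(c) *If $R(0)=o(D_n)$, then rate optimality over $\Theta$ requires $\liminf n^{s/(2s+1)}d>0$. For a suitable cone, a threshold of order $n^{-s/(2s+1)}$ gives rate optimality with $R(0)\le1$.*

**Proof.** Every body contains zero, so rate optimality at smoothness $s_1$ implies $R(0)=O(n^{1/(2s_1+1)})$. The negative assertions follow from (8) and Theorem 2(i), applied with $x=\max(1,\mu)$ whenever this is at most $D_n$. The positive ones follow from Theorem 2(ii) with $x=\ln^2n$ and with $x=D_n$. ∎

## 5. Fixed blocks and order restrictions

The block in (12) is a scattered set chosen by the data. One might hope to do as well with more familiar weights, for instance those that decrease along the wavelet tree. The next result shows that no order restriction will do.

**Theorem 3.** *Assume (7), let $n$ be sufficiently large and let $1\le x\le D_n$. If $K$ is an order cone, $d=0$ and $R(0)\le x$, then*

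$$\sup_{\theta\in\Theta}R(\theta)\ge c\,(nx^{-2\gamma})^{1/(2s'+1)}, \tag{14}$$

*where $c$ does not depend on the order.*

For $x=n^{o(1)}$ this is the linear exponent. It is attained by using each resolution scale as a block. Indeed, each block contributes between two positive absolute constants to $R(0)$, so $R(0)\asymp\ln n$. Also

$$R^*(\theta)\le CD_n+\sum_j\min(2^j,Q^2n2^{-2js'})\le Cn^{1/(2s'+1)},$$

and Theorem 1 applies.

Call $V\subset I$ a *lower set* if $1_V\in K$. Unions and intersections of lower sets are lower sets. Let $V_i$ be the smallest lower set containing $i\in I$. The key fact is that a small no-signal risk leaves few indices that are cheap to add to a given lower set.

**Lemma 2.** *Let $K$ be an order cone, $d=0$ and $R(0)\le x$. For a lower set $V$ and $L>0$, put $V^L=\{i\in I:|V_i\setminus V|\le L\}$. Then, with an absolute constant $C_0\ge1$,*

$$|V^L|\le2|V|+C_0xL.$$

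**Proof.** The set $\Omega=V^L$ is a lower set containing $V$. By Lemma 1(a) and the Cauchy–Schwarz inequality,

$$\Gamma:=\mathrm E\max\{\zeta(A):A\subset\Omega\text{ is a lower set}\}\le(x|\Omega|)^{1/2}. \tag{15}$$

Enlarge $V$ to $\Omega$ in stages indexed by $\ell=L,L/2,L/4,\dots$. A stage begins with a lower set $V'\subset\Omega$ such that $|V_i\setminus V'|\le\ell$ for all $i\in\Omega$. Successively adjoin sets $V_{i_1},\dots,V_{i_m}$ with $i_t\in\Omega$, each bringing more than $\ell/2$ new elements, until this is no longer possible. The result is a valid starting set for the next stage. Once $\ell<1$, the starting set is $\Omega$.

To bound $m$, put $A_t=V_{i_t}\setminus V'$ and $P_t=A_t\setminus\bigcup_{u<t}A_u$. The $P_t$ are disjoint, $|P_t|>\ell/2$ and $|A_t\setminus P_t|<\ell/2$. For $F\subset\{1,\dots,m\}$ and $t\in F$, let $P_t'$ be the part of $A_t$ that lies in no other $A_u$ with $u\in F$. Then

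$$\sum_{t\in F}|P_t'|\ge\sum_{t\in F}|P_t|-\sum_{t,u\in F,\ t\ne u}|P_t\cap A_u|.$$

For a uniformly random $F$, the right-hand side has mean at least $m\ell/4-m\ell/8$. Fix $F$ with $\sum_{t\in F}|P'_t|\ge m\ell/8$, and consider the random lower set

$$A=V'\cup\bigcup\{V_{i_t}:\ t\in F,\ \zeta(P_t')>0\}.$$

If $i$ belongs to none of the $P_t'$, the event $\{i\in A\}$ is independent of $\xi_i$. Also $\mathrm E\zeta(P)_+\ge c|P|^{1/2}$ for every finite set $P$, with $c$ absolute. Since $|P_t'|\le\ell$,

$$\Gamma\ge\mathrm E\zeta(A)=\sum_{t\in F}\mathrm E\zeta(P_t')_+\ge c\sum_{t\in F}|P_t'|^{1/2}\ge cm\ell^{1/2}/8.$$

Thus the stage adds at most $m\ell\le C\Gamma\ell^{1/2}$ elements. Summing over the stages and using (15) gives $|\Omega|\le|V|+C(xL|\Omega|)^{1/2}$, which implies the lemma. ∎

**Proof of Theorem 3.** Put $y=D_n/x$ and

$$\rho'=(nx^{-2\gamma})^{1/(2s'+1)}=D_ny^{2\gamma/(2s'+1)}.$$

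As in the proof of Theorem 2(i), we may assume that $y$ is large, and it suffices to find $\theta\in\Theta$ with $R^*(\theta)\ge c\rho'$. Take the scale $B$ with cardinality $N\in(\rho'/2,\rho']$, and put

$$\alpha=10^{-3},\qquad L=\alpha N/(C_0x),\qquad k=4\lceil C_0x\rceil.$$

Since $y$ is large, $k\le N/2$.

I claim that there is a set $S\subset B$ of $k$ points such that every lower set containing at least half of $S$ has more than $\alpha N$ elements. The argument is one of sample compression, as in Floyd and Warmuth (1995).

Draw $i_1,\dots,i_k$ from $B$ at random without replacement. Suppose that a lower set $A$ with $|A|\le\alpha N$ contains at least $k/2$ of the draws. Starting from $V=\emptyset$, adjoin $V_{i_t}$ as long as some draw $i_t\in A$ has $|V_{i_t}\setminus V|>L$. Since $V\subset A$, this stops after at most $\alpha N/L\le k/4$ steps. Every draw in $A$ then lies in $V^L$, and $|V^L|\le3\alpha N$ by Lemma 2.

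Hence there are disjoint sets $F,F'\subset\{1,\dots,k\}$ with $|F'|=k/4$ and the following property: the draws indexed by $F$ determine a set of at most $3\alpha N$ points that contains all draws indexed by $F'$. For fixed $F$ and $F'$, conditioning on the former draws bounds the probability of this by $\{3\alpha N/(N-k)\}^{k/4}\le(6\alpha)^{k/4}$. There are at most $3^k$ pairs $(F,F')$, and $3^k(6\alpha)^{k/4}=(486\alpha)^{k/4}<1$. This proves the claim.

Let $\theta=(\delta N/k)^{1/2}1_S$. Since

$$N^{2s'}\|\theta\|_p^2=\delta N^{1+2s'}k^{2\gamma}\le C\delta n,$$

we have $\theta\in\Theta$ for a small constant $\delta$. For $w\in K$ the set $\{i:w_i\ge1/2\}$ is a lower set. If it has more than $\alpha N$ elements, then $\|w\|^2\ge\alpha N/4$. Otherwise it misses at least half of $S$, and $\|(1-w)\theta\|^2\ge\delta N/8$. Hence $R^*(\theta)\ge c\rho'$. ∎

The zero-threshold estimator simulated by Efromovich (2000) is at the other end of the trade-off, where the no-signal risk is large. Its blocks on the finest scale have length $O(n^{1/3}\ln n)$, so there are at least $cn^{2/3}/\ln n$ of them. Its MISE at the zero signal is therefore at least $cn^{-1/3}/\ln n$. Its good performance for $n\le2048$ does not carry over to rate optimality for any $s>1/4$.

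## 6. Conclusion

Without a threshold, a cone estimator behaves like its oracle up to a multiple of its no-signal risk, and that same quantity limits how spatially adaptive the oracle can be. Suppose that adaptation over all Sobolev bodies is to be kept. Then the verdict of Donoho and Johnstone is correct for fixed blocks and for every order restriction. Data-driven blocks recover exactly half of the smoothness lost by linear estimation, and no cone recovers more. Within this class the other half requires a threshold, and for a given Besov body the necessary and sufficient order of that threshold is $n^{-s/(2s+1)}$.

These results concern coordinatewise weights and Gaussian noise of known level. I have not determined sharp constants in Theorems 2 and 3.
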